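# CONVERGENCE OF THE DURAND–KERNER METHOD UNDER ASYMPTOTICALLY OPTIMAL POINT ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Durand–Kerner (Weierstrass) method is Newton's method for all zeros of a complex polynomial of degree $n$ at once. Its known convergence tests in the maximum norm require the initial corrections, or errors, to be $O(1/n)$ times the separation. We prove that the optimal semilocal constant is asymptotic to $1/(B\sqrt n)$, where $B=(8\pi/\sqrt3)^{1/2}$. The optimal local radius is asymptotic to $\rho^*/(B\sqrt n)$, where $\rho^*\in(1.25,1.5)$ is determined by the function $f(v)=ve^{1-v}$. Both results rest on a point estimate whose constants do not depend on the degree. When an $\ell^2$ measure of the corrections is small, the method follows the iteration of $f$. In this regime the immediate basin of $f$ at $1$ is the largest domain containing $1$ on which convergence can be guaranteed.

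**AMS Subject Classification Codes:** 65H04, 65H10, 30C15, 37F10, 52C15.

**Key Words:** *Newton's method, Durand–Kerner method, local/semilocal convergence, point estimate, majorizing sequence, radius of convergence, gamma condition.*

## 1. Introduction

We consider the simultaneous approximation of all solutions of

$$(1.1)\qquad P(\zeta)=0,$$

where $P$ is a monic complex polynomial of degree $n\ge2$. For $z\in\mathbb C^n$ put $Q_z(\zeta)=\prod_j(\zeta-z_j)$. Newton's method for the operator $F(z)=Q_z-P$ is the Durand–Kerner method [7]

$$(1.2)\qquad z^{k+1}=z^k-W(z^k)\quad(k\ge0),\qquad W_i(z)=\frac{P(z_i)}{\prod_{j\ne i}(z_i-z_j)}.$$

The starting point $z=z^0$ has distinct coordinates. The method *breaks down* if some iterate has two equal coordinates. It *converges* if it does not break down and $z^k$ tends to a vector $\xi$ with $Q_\xi=P$. It can fail to converge on open sets of data [13], so conditions on the starting point are needed.

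The general tools for this purpose are Smale's point estimate [14], its sharp form due to X. Wang and Han [17], and the gamma conditions studied by Argyros [2]. Referring to D. Wang and Zhao [16], Argyros singles out the Durand–Kerner operator as one for which Smale's hypothesis is ill suited. This raises the question of what the right point estimate for that operator is.

Write $W_i=W_i(z)$, $d_i(z)=\min_{j\ne i}|z_i-z_j|$ and $d(z)=\min_id_i(z)$. The classical semilocal and local tests are

$$(1.3)\qquad \max_i|W_i|\le c\,d(z),\qquad\qquad \max_i|z_i-\xi_i|\le R\,d(\xi),$$

where in the second test $\xi$ is a vector of $n$ distinct zeros of $P$. For $1\le p\le\infty$ put $\nu=1-1/p$ and

$$E_p=\big\|\big(W_i/d_i(z)\big)_i\big\|_p,\qquad E_p'=\big\|\big((z_i-\xi_i)/d_i(\xi)\big)_i\big\|_p .$$

The strongest earlier results known to us are the following two.

**Theorem 1.1** (Proinov [11], [12]). *Method (1.2) converges if $E_p<2^{-\nu}$ and*

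$$\frac{(n-1)^\nu E_p}{(1-E_p)(1-2^\nu E_p)}\left(1+\frac{E_p}{(n-1)^{1/p}(1-2^\nu E_p)}\right)^{n-1}<1 .$$

**Theorem 1.2** (Proinov [12], extending Dochev [5]). *Method (1.2) converges to $\xi$ if*

$$E_p'<\frac{2^{1/(n-1)}-1}{2^\nu(2^{1/(n-1)}-1)+(n-1)^{-1/p}} .$$

For $p>1$ these thresholds are asymptotic to $0.567\ldots n^{-\nu}$ and $(\log 2)n^{-\nu}$. In (1.3) they give $c\sim0.567\ldots/n$ and $R\sim(\log2)/n$. The constants found for (1.2) in [3], [4], [10], [15], [16] are also of order $1/n$. For example, Batra [3] has $c=1/(2n)$, and Petković and Herceg [10] have $c\approx1/(1.763n+0.869)$.

Let $c_n$ and $R_n$ be the suprema of the constants for which the two tests (1.3) guarantee convergence, to $\xi$ in the second case, for all data of degree $n$. Define $c_{n,p}$ and $R_{n,p}$ likewise for the tests $E_p\le c$ and $E_p'\le R$. We determine the asymptotic behaviour of these numbers. Our point estimate uses the computable quantities

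$$(1.4)\qquad v_i=1+\sum_{j\ne i}\frac{W_j}{z_i-z_j},\qquad \sigma=\max_i|v_i-1|,\qquad \eta=\max_i\Big(\sum_{j\ne i}\Big|\frac{W_j}{z_i-z_j}\Big|^2\Big)^{1/2}.$$

Let $f(v)=ve^{1-v}$, with iterates $f^k$. Let $U$ be the component containing $1$ of the open set $\{v:f^k(v)\to1\}$. Put

$$(1.5)\qquad B=\Big(\frac{8\pi}{\sqrt3}\Big)^{1/2}=3.809\ldots,\qquad \rho^*=\sup\{\rho:\ e^u\in U\text{ whenever }|u|<\rho\}.$$

We prove the following.

- **(a)** In every degree, $\sigma+26\eta<1$ implies quadratic convergence (Theorem 2.6).
- **(b)** The method converges if all $v_i$ lie in a compact set $K\subset U$ and $\eta\le\varepsilon(K)$, where $\varepsilon(K)>0$ does not depend on $n$. Every domain containing $1$ with this property is contained in $U$ (Theorems 2.6 and 3.6).
- **(c)** $1/c_n=B\sqrt n+O(\log n)$, and $c_{n,p}\sim n^{-\nu}$ for $p>1$ (Theorem 2.9).
- **(d)** $R_n\sim\rho^*/(B\sqrt n)$, and $R_{n,p}\sim\rho^*n^{-\nu}$ for $p>1$ (Theorem 3.5).

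In each optimality statement we show that the method breaks down for some data beyond the threshold.

The main idea is to majorize the rational function $P/Q_z$ instead of the individual corrections. One step of (1.2) replaces this function by $f(P/Q_z)$, up to a second order error.

## 2. Semilocal Convergence Analysis of the Durand–Kerner Method

Partial fractions give the classical identity

$$(2.1)\qquad V(\zeta):=\frac{P(\zeta)}{Q_z(\zeta)}=1+\sum_{j=1}^na_j(\zeta),\qquad a_j(\zeta)=\frac{W_j}{\zeta-z_j}.$$

Put $h_i=\sum_{j\ne i}a_j$. Then $v_i=1+h_i(z_i)$, and

$$(2.2)\qquad P(\zeta)=\big[(\zeta-z_i)(1+h_i(\zeta))+W_i\big]\prod_{j\ne i}(\zeta-z_j).$$

**Definition 2.1.** Let $D_1,\dots,D_n$ be pairwise disjoint open discs with radii $r_i$, and let $\Gamma=\bigcup_i\partial D_i$. For $z\in D_1\times\dots\times D_n$ put

$$s=\max_\Gamma|V-1|,\qquad t=\max_\Gamma\Big(\sum_j|a_j|^2\Big)^{1/2},\qquad \alpha=s+4t.$$

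The discs stay fixed during the iteration. A superscript $+$ refers to $z^+=z-W(z)$, and an index $k$ refers to $z^k$.

The functions $a_j$ with $j\ne i$ are holomorphic near $\overline{D_i}$. The maximum principle therefore gives

$$(2.3)\qquad |h_i|\le s+t,\qquad \sum_{j\ne i}|a_j|^2\le t^2\qquad\text{on }D_i.$$

The majorizing sequences are generated by the following scalar functions:

$$\varphi(s)=1-(1-s)e^s=\sum_{m\ge2}\frac{m-1}{m!}s^m,\qquad \mu(t)=\frac{e^{-t}}{1-t}=\exp\sum_{m\ge2}\frac{t^m}m,$$

$$S(s,t)=(1+\varphi(s))\mu(t)-1,\qquad T(s,t)=\frac{t(s+t)e^s}{(1-t)^2}.$$

Since $1-f(v)=\varphi(1-v)$, we have

$$(2.4)\qquad |f(v)-1|\le\varphi(|v-1|).$$

For $|v-1|\le1$ the right side is at most $|v-1|^2$. This is the familiar estimate for the Weierstrass primary factor. Consequently $U$ contains the disc $|v-1|<1$. It also contains $(0,\infty)$, which $f$ maps into $(0,1]$. It does not meet the invariant half-line $(-\infty,0]$.

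**Lemma 2.2.** *If $t<1$, then $z_i^+\in D_i$ for all $i$, and*

$$(2.5)\qquad |V^+-f(V)|\le(\mu(t)-1)|f(V)|\quad\text{on }\Gamma,$$

$$(2.6)\qquad |W_i^+|\le\frac{(s+t)e^s}{1-t}|W_i|,$$

$$(2.7)\qquad s^+\le S(s,t),\qquad t^+\le T(s,t).$$

**Proof.** We have $|W_i|\le t\operatorname{dist}(z_i,\partial D_i)$, so $z_i^+\in D_i$. Also,

$$(2.8)\qquad \zeta-z_j^+=(\zeta-z_j)(1+a_j(\zeta)).$$

If complex numbers $x_j$ satisfy $\sum|x_j|^2\le t^2$, then $\sum|x_j|^m\le t^m$ for $m\ge2$. Expanding the logarithms gives

$$(2.9)\qquad \prod_j(1+x_j)^{-1}=\exp\Big(-\sum_jx_j+\vartheta\Big),\qquad|\vartheta|\le\log\mu(t).$$

By (2.1), (2.8) and (2.9), on $\Gamma$ we have

$$V^+=V\prod_j(1+a_j)^{-1}=Ve^{1-V}e^{\vartheta}.$$

This proves (2.5). Together with (2.4) it gives

$$s^+\le\varphi(s)+(1+\varphi(s))(\mu(t)-1)=S(s,t).$$

Next evaluate (2.2), and (2.8) for $j\ne i$, at $\zeta=z_i^+$. This yields the standard formula

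$$W_i^+=-W_i\,h_i(z_i^+)\prod_{j\ne i}\big(1+a_j(z_i^+)\big)^{-1}.$$

By (2.3) and (2.9), $|W_i^+|\le|W_i|(s+t)e^{s+t}\mu(t)$, which is (2.6). Finally, (2.8) gives $|\zeta-z_j^+|\ge(1-t)|\zeta-z_j|$ on $\Gamma$. Hence $t^+\le T(s,t)$. ∎

**Lemma 2.3.** *If $s,t\ge0$ and $s+4t\le1$, then $S(s,t)+4T(s,t)\le(s+4t)^2$.*

**Proof.** The power series $\Phi=S+4T$ has nonnegative coefficients and no terms of degree less than two. Thus $\Phi(\lambda s,\lambda t)\le\lambda^2\Phi(s,t)$ for $0\le\lambda\le1$. It therefore suffices to treat $s=1-4t$ with $0\le t\le1/4$. In that case

$$\Phi-1=2(\mu(t)-1)-4te^s\Big[\mu(t)-\frac{1-3t}{(1-t)^2}\Big].$$

Here $0\le\mu(t)-1\le t^2/(2(1-t))\le2t^2/3$. The bracket is at least $t$, because $1-3t\le(1-t)^3$. So $\Phi-1\le4t^2/3-4t^2\le0$. ∎

**Theorem 2.4.** *Suppose $\alpha<1$ for some choice of discs. Then $P$ has exactly one zero $\xi_i$ in each $D_i$. Method (1.2) is well defined, satisfies $z_i^k\in D_i$, and converges to $\xi$. For all $k\ge0$,*

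$$(2.10)\qquad \alpha_k\le\alpha^{2^k},\qquad |z_i^k-\xi_i|\le\frac{|W_i(z^k)|}{1-s_k-t_k}\le\frac{r_i}3\,\alpha^{2^k}.$$

**Proof.** Since $s<1$, Rouché's theorem gives the statement about the zeros. By Lemmas 2.2 and 2.3 and induction, $z_i^k\in D_i$ and $\alpha_{k+1}\le\alpha_k^2$.

The first error bound follows from (2.2) and (2.3), applied to $z^k$ with $\zeta=\xi_i$. For the second, use $|W_i(z^k)|\le r_it_k$ and $t_k\le\alpha_k/4$, which give

$$\frac{t_k}{1-s_k-t_k}=\frac{t_k}{1-\alpha_k+3t_k}\le\frac{\alpha_k}{4-\alpha_k}\le\frac{\alpha_k}3.\qquad∎$$

We now pass from the curves $\Gamma$ to the data (1.4) at the starting point.

**Lemma 2.5.** *Let $0<\theta\le1/3$, and let $D_i$ have centre $z_i$ and radius $\theta d_i(z)$. Then*

$$(2.11)\qquad t\le\frac{2\eta}\theta,\qquad |V-v_i|\le\frac\eta\theta+3\theta(\sigma+14\eta)\quad\text{on }\partial D_i.$$

*For $\theta=1/3$ we have $s\le\sigma+12\eta$ and $t\le\frac72\eta$.*

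**Proof.** Write $d_i=d_i(z)$. The discs are disjoint. The sum in (1.4) that belongs to a nearest neighbour of $z_i$ shows that $|W_i|\le\eta d_i$.

On $\partial D_i$ we thus have $|a_i|\le\eta/\theta$, and $|\zeta-z_j|\ge(1-\theta)|z_i-z_j|$ for $j\ne i$. Hence

$$t^2\le\eta^2\big(\theta^{-2}+(1-\theta)^{-2}\big),$$

which gives both bounds on $t$.

Take $\theta=1/3$. The function $V-1$ is holomorphic outside the discs and vanishes at infinity, so $|V-1|\le s$ there. The circle $|\zeta-z_i|=2d_i/3$ meets none of the discs. Therefore

$$|h_i(\zeta)|\le M:=s+\tfrac32\eta\qquad\text{for }|\zeta-z_i|\le2d_i/3.$$

For real $x$, apply Harnack's inequality at half this radius to the nonnegative harmonic function $M-\operatorname{Re}(e^{\mathrm ix}h_i)$. We obtain $M-|h_i|\ge(M-\sigma)/3$ on $\partial D_i$. Hence $s\le(2M+\sigma)/3+3\eta$, that is, $s\le\sigma+12\eta$.

In particular $M\le\sigma+14\eta$. For any $\theta\le1/3$, the Schwarz lemma gives $|h_i(\zeta)-h_i(z_i)|\le3\theta M$ when $|\zeta-z_i|=\theta d_i$. This proves (2.11). ∎

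The next theorem is our point estimate.

**Theorem 2.6.**

*(i) If $\sigma+26\eta<1$, then the zeros of $P$ are simple, method (1.2) converges, and*

$$|z_i^k-\xi_i|\le\tfrac19\,d_i(z)\,(\sigma+26\eta)^{2^k}\qquad(k\ge0).$$

*(ii) For every compact set $K\subset U$ there are $\varepsilon,C>0$ and $q\in(0,1)$, depending only on $K$, with the following property. If all $v_i$ lie in $K$ and $\eta\le\varepsilon$, then the zeros of $P$ are simple, method (1.2) converges, and*

$$(2.12)\qquad |z_i^k-\xi_i|\le Cq^{2^k}|W_i|\qquad(k\ge0).$$

**Proof.** Part (i) follows from Theorem 2.4 and Lemma 2.5 with $\theta=1/3$.

For (ii), let $K'\subset U$ be a compact neighbourhood of $K$. The iterates $f^k$ tend to $1$ uniformly on $K'$. Choose $m$ with $|f^m-1|\le1/8$ on $K'$.

Use the discs of Lemma 2.5 with $\theta=\sqrt\varepsilon$. For small $\varepsilon$, (2.11) gives $V(\Gamma)\subset K'$ and $t\le2\sqrt\varepsilon$. We claim that for $0\le k\le m$,

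$$z_i^k\in D_i,\qquad t_k=O(\sqrt\varepsilon),\qquad \max_\Gamma|V_k-f^k(V)|=O(\varepsilon),\qquad |W_i(z^k)|=O(|W_i|),$$

with constants depending only on $K$. This is clear for $k=0$. If it holds for some $k<m$, then $s_k=O(1)$. Since $\mu(t)-1=O(t^2)$ and $f$ is Lipschitz on bounded sets, Lemma 2.2 gives the claim for $k+1$.

For small $\varepsilon$ we conclude that $\alpha_m\le1/4$. Theorem 2.4 then applies to $z^m$. For $k\ge m$, (2.6) and (2.10) give

$$|W_i(z^{k+1})|\le2\alpha_k|W_i(z^k)|\le2^{-2^{k-m}}|W_i(z^k)|.$$

Summing the corrections proves (2.12) with $q=2^{-2^{-m}}$. ∎

To determine $c_n$ we use the packing inequality of Groemer [6] and Oler [9]. It states that a compact convex plane set of area $a$ and perimeter $l$ contains at most $2a/\sqrt3+l/2+1$ points with mutual distances at least $1$. Put $\kappa=2\pi/\sqrt3$, so that $B=2\sqrt\kappa$.

**Lemma 2.7.**

*(i) Let $n$ points of $\mathbb C$ have mutual distances at least $1$. Let $b_0\le\dots\le b_{n-1}$ be their distances from a point $\zeta$. Then*

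$$(2.13)\qquad \frac1{b_m}\le\sqrt{\frac\kappa m}+\frac\pi m\quad(m\ge1),\qquad \sum_{m=1}^{n-1}\frac1{b_m}\le B\sqrt n+\pi\log n+1.24 .$$

*(ii) List the lattice $\mathbb Z+e^{\mathrm i\pi/3}\mathbb Z$ by increasing modulus as $y_1=0,\ y_2=1,\ y_3,\dots$. For $n\ge3$,*

$$(2.14)\qquad H_n:=\sum_{j=3}^n\frac1{|y_j|}\ge B\sqrt n-3\log n-7 .$$

**Proof.** (i) The packing inequality for the closed disc of radius $b_m$ about $\zeta$ gives $m\le\kappa b_m^2+\pi b_m$. Solving for $1/b_m$ gives the first bound. The second follows from $\sum_{m<n}m^{-1/2}\le2\sqrt n-1$ and $\sum_{m<n}m^{-1}\le1+\log n$.

(ii) The Voronoi hexagons of the lattice have area $\pi/\kappa$ and circumradius $1/\sqrt3$. At least $j$ of them meet the disc $|\zeta|\le\sqrt{j/\kappa}$. Thus $|y_j|\le\sqrt{j/\kappa}+1/\sqrt3$, and so

$$\frac1{|y_j|}\ge\sqrt{\frac\kappa j}-\frac{2\pi}{3j}.$$

Summation gives $H_n\ge B(\sqrt n-\sqrt3)-\frac{2\pi}3\log n$. ∎

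We also need Schottky's theorem in the form given by Ahlfors [1]. If $\chi$ is holomorphic in the unit disc $\mathbb D$ and omits $0$ and $1$, then

$$(2.15)\qquad \log|\chi(\lambda)|\le\frac{1+|\lambda|}{1-|\lambda|}\big(7+\log^+|\chi(0)|\big).$$

We apply it to moving points that avoid two fixed ones. This device is borrowed from the theory of holomorphic motions [8].

**Lemma 2.8.** *Let $n\ge3$, $z_1=0$ and $z_2=1$. Suppose $\sum_{j\ge3}w_j/z_j=1$, and put*

$$P_\lambda(\zeta)=Q_z(\zeta)\Big(1+\lambda\sum_{j\ge3}\frac{w_j}{\zeta-z_j}\Big).$$

*For every $b>1$ there is $\lambda$ with $|\lambda|<b$ such that (1.2), applied to $P_\lambda$ from $z$, breaks down.*

**Proof.** The polynomial $P_\lambda$ is monic of degree $n$, and its corrections at $z$ are $0,0,\lambda w_3,\dots,\lambda w_n$. It vanishes at $0$ and $1$. Moreover, $0$ is a multiple zero of $P_1$.

Suppose there is no breakdown for $|\lambda|<b$. Then $z_1^k=0$ and $z_2^k=1$ for all $k$. For $j\ge3$ the functions $z_j^k(\lambda)$ are holomorphic, omit $0$ and $1$, and equal $z_j$ at $\lambda=0$. By (2.15) they are locally bounded, uniformly in $k$.

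By Theorem 2.6(i) they converge for small $|\lambda|$. By Vitali's theorem they converge locally uniformly in $|\lambda|<b$ to holomorphic functions $\xi_j(\lambda)$. The identity

$$P_\lambda(\zeta)=\zeta(\zeta-1)\prod_{j\ge3}(\zeta-\xi_j(\lambda))$$

holds for small $|\lambda|$, and hence for $|\lambda|<b$. Since $\xi_j(0)\ne0$, Hurwitz's theorem shows that $\xi_j$ never vanishes for $j\ge3$. So $0$ is a simple zero of $P_1$, a contradiction. ∎

**Theorem 2.9.** *For $n\ge3$ and $1\le p\le\infty$,*

$$(2.16)\qquad B\sqrt n-3\log n-7\ \le\ \frac1{c_n}\ \le\ B\sqrt n+5\log n+31,$$

$$(2.17)\qquad (n-2)^\nu\ \le\ \frac1{c_{n,p}}\ \le\ n^\nu+26\,n^{\nu/2}.$$

**Proof.** Rescale so that $d(z)=1$, and put $w=\max_i|W_i|$. Take the discs of radius $1/2$ centred at the $z_i$. For $\zeta\in\Gamma$ we have $b_0\ge1/2$. By (2.13) and Minkowski's inequality,

$$s\le w\big(B\sqrt n+\pi\log n+3.24\big),\qquad t\le w\Big(\sqrt{\kappa(1+\log n)}+\sqrt{4+\pi^4/6}\Big).$$

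Since $\sqrt{4+\pi^4/6}<4.5$ and $4\sqrt{\kappa x}\le1.85x+7.85$ for $x\ge0$, we get

$$\alpha\le w\big(B\sqrt n+5\log n+30.94\big).$$

Theorem 2.4 gives the right inequality in (2.16). For the left one, apply Lemma 2.8 with $z_j=y_j$ and $w_j=y_j/(|y_j|H_n)$. This gives $c_n\le1/H_n$, and (2.14) applies.

Since $|z_i-z_j|\ge d_j(z)$, we have

$$\sigma\le E_1\le n^\nu E_p,\qquad \eta\le E_2\le(E_1E_\infty)^{1/2}\le n^{\nu/2}E_p.$$

Theorem 2.6(i) gives the right inequality in (2.17). For the left one, let $M\ge2$ and apply Lemma 2.8 with $z_j=M^{j-2}$ for $j\ge2$ and $w_j=z_j/(n-2)$. For $P_\lambda$ we have $E_p=|\lambda|(n-2)^{-\nu}/(1-1/M)$. Now let $b\to1$ and $M\to\infty$. ∎

**Remark 2.10.** For $n=1000$, (2.16) allows $c=1/186$ in (1.3), against about $1/1764$ in [10]. For small $n$, Theorem 1.1 is better than our explicit bound.

The lattice polynomial $P_1$ has a multiple zero and satisfies $\max_i|W_i|=d(z)/H_n$. Thus $1/(B\sqrt n)$ is also the asymptotic threshold at which the first test in (1.3) ceases to guarantee simple zeros. No other simultaneous method can guarantee convergence to distinct zeros under that test with an asymptotically larger constant.

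We close the section with an example in which the cancellation in $v_i$ matters.

**Example 2.11.** Let $z_1,\dots,z_n$ be the $n$th roots of unity. Let $P=\zeta^n-1+G$, where $\deg G<n$ and $|G|\le1/9$ on the unit circle. The Laurent expansion of $G/(\zeta^n-1)$ at $z_i$ gives

$$W_i=\frac{z_iG(z_i)}n,\qquad v_i-1=\frac1n\Big(z_iG'(z_i)-\frac{n-1}2G(z_i)\Big).$$

Bernstein's inequality for $e^{-\mathrm i(n-1)x/2}G(e^{\mathrm ix})$ gives $\sigma\le1/18$. The identity $\sum_{j\ne i}|z_i-z_j|^{-2}=(n^2-1)/12$ gives $\eta\le1/(9\sqrt{12})$. Hence $\sigma+26\eta<0.89$, and the method converges quadratically for every $n$.

Now take $G=\zeta^m/9$. Then $E_p\ge n^{1/p}/(18\pi)$. By (2.17), no valid test of the form $E_p\le c$ covers this case when $n\ge59$.

For large $n$ the gamma conditions of [2] in the maximum norm do not cover it either. They require $\beta\gamma_0\le\beta\gamma\le3-2\sqrt2$, where $\beta=\max_i|W_i|$, and they imply $\|F'(z)^{-1}F''(z)\|\le2\gamma_0$. The $i$th coordinate of $\frac12F'(z)^{-1}F''(z)(x,x)$ is $-x_i\sum_{j\ne i}x_j/(z_i-z_j)$. Therefore

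$$\beta\gamma_0\ge\frac1{9n}\sum_{j\ne i}\frac1{|z_i-z_j|}\ge\frac{\log n}{18\pi}\longrightarrow\infty .$$

## 3. Local Convergence of the Durand–Kerner Method

In this section $P$ has distinct zeros $\xi_1,\dots,\xi_n$. Put $e_j=z_j-\xi_j$ and

$$(3.1)\qquad u_i=\sum_{j\ne i}\frac{e_j}{\xi_i-\xi_j},\qquad A=\max_i\sum_{j\ne i}\frac{|e_j|}{|\xi_i-\xi_j|},\qquad \delta=\max_i\frac{|e_i|}{d_i(\xi)}.$$

The scalar iteration now appears as $g(u)=u+1-e^u$, which satisfies $e^{g(u)}=f(e^u)$.

**Lemma 3.1.** *If $A\le A_0$ and $\delta\le1/8$, then*

$$|W_i|\le C|e_i|,\qquad \eta^2\le C\delta,\qquad |v_i-e^{u_i}|\le C\delta,$$

*where $C$ depends only on $A_0$.*

**Proof.** The ratio $(z_i-z_j)/(\xi_i-\xi_j)$ differs from $1$ by at most $2\delta$. Hence the numbers $x_{ij}=e_j/(z_i-z_j)$ satisfy

$$|x_{ij}|\le\tfrac43\delta,\qquad \sum_{j\ne i}|x_{ij}|\le\tfrac43A_0,\qquad \sum_{j\ne i}|x_{ij}|^2=O(\delta),\qquad \sum_{j\ne i}x_{ij}=u_i+O(\delta).$$

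Let $G_i(\zeta)=\prod_{j\ne i}(\zeta-\xi_j)/(\zeta-z_j)$. Then

$$G_i(z_i)=\prod_{j\ne i}(1+x_{ij})=e^{u_i}(1+O(\delta)).$$

By (2.1), $W_i$ and $v_i$ are the residue and the constant Laurent coefficient of $V$ at $z_i$. Since $V=(1+e_i/(\zeta-z_i))G_i$, we obtain

$$W_i=e_iG_i(z_i),\qquad v_i=G_i(z_i)+e_iG_i'(z_i)=G_i(z_i)\Big(1-\sum_{j\ne i}\frac{e_ix_{ij}}{z_i-\xi_j}\Big).$$

All three bounds follow, because $|u_i|\le A_0$ and $|e_i/(z_i-\xi_j)|\le\delta/(1-\delta)$. ∎

**Theorem 3.2.** *Let $A_0>0$, and let $L\subset\mathbb C$ be compact with $\exp(L)\subset U$. There are $\delta_0,C>0$ and $q\in(0,1)$, depending only on $A_0$ and $L$, with the following property. If $A\le A_0$, $\delta\le\delta_0$ and all $u_i$ lie in $L$, then method (1.2) converges to $\xi$, and*

$$(3.2)\qquad |z_i^k-\xi_i|\le Cq^{2^k}|e_i|\qquad(k\ge0).$$

**Proof.** For small $\delta_0$, Lemma 3.1 allows us to apply Theorem 2.6(ii) to a compact neighbourhood of $\exp(L)$ in $U$. The limit of $z_i^k$ is a zero of $P$ within distance $O(|e_i|)=O(\delta)d_i(\xi)$ of $\xi_i$. For small $\delta_0$ it therefore equals $\xi_i$, and (2.12) gives (3.2). ∎

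The converse is harder. Outside $U$ the iterates of $f$ can grow so fast that (2.5) gives no information after a few steps. We show that the absence of breakdown alone keeps the scalar approximation valid at every step, for parameters slightly beyond the boundary of $U$.

**Proposition 3.3.** *Let $\psi$ be holomorphic in $\mathbb D$, with $\psi(0)=0$ and $\exp\psi(\mathbb D)\not\subset U$. For each large $n$ suppose we are given:*

- *a monic polynomial of degree $n$ with distinct zeros $\xi_1=0,\ \xi_2=1,\ \xi_3,\dots,\xi_n$, where $1\le|\xi_j|\le\exp(n^2)$ for $j\ge3$;*
- *a holomorphic map $z:\mathbb D\to\mathbb C^n$ with $z(0)=\xi$, $z_1\equiv0$ and $z_2\equiv1$.*

*Assume that, uniformly in $\lambda\in\mathbb D$ as $n\to\infty$, the quantities (3.1) for $z(\lambda)$ satisfy*

$$(3.3)\qquad A=O(1),\qquad \delta=O(n^{-1/2}),\qquad u_1\to\psi(\lambda),$$

$$(3.4)\qquad \max_i\operatorname{dist}\big(u_i,\{\psi(\lambda'):|\lambda'|\le|\lambda|\}\big)\to0 .$$

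*Then for every sufficiently large $n$ there is $\lambda\in\mathbb D$ such that method (1.2), started at $z(\lambda)$, breaks down.*

**Proof.** Let $\varrho_0\in(0,1)$ be the supremum of the radii $\varrho$ such that $e^{\psi(\lambda)}\in U$ for $|\lambda|\le\varrho$.

Suppose that for infinitely many $n$ there is no breakdown, and restrict $n$ to these values. Then $z_1^k\equiv0$ and $z_2^k\equiv1$. For $j\ge3$ the function $z_j^k$ is holomorphic in $\mathbb D$, omits $0$ and $1$, and satisfies $z_j^k(0)=\xi_j$. Define holomorphic functions $\ell_j^k$ by

$$z_j^k=\xi_j\exp(-\ell_j^k),\qquad \ell_j^k(0)=0,$$

and put

$$N(\varrho)=\sup_k\ \max_{|\lambda|\le\varrho}\Big(\sum_{j\ge3}|\ell_j^k(\lambda)|^2\Big)^{1/2}.$$

*Step 1: there is $\varrho_1\in(\varrho_0,1)$ with $N(\varrho_1)\to0$.* Fix $\varrho_2\in(\varrho_0,1)$. By (2.15) and the bounds on $|\xi_j|$,

$$\operatorname{Re}\big(-\ell_j^k(\lambda)\big)\le\frac{1+|\lambda|}{1-|\lambda|}(7+n^2).$$

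The Borel–Carathéodory inequality gives $|\ell_j^k|=O(n^2)$ on $|\lambda|\le\varrho_2$, uniformly in $j$ and $k$. Hence $N(\varrho_2)=O(n^3)$.

Now fix $\varrho<\varrho_0$. By (3.3) and (3.4), Theorem 3.2 applies for large $n$ and all $|\lambda|\le\varrho$. It gives $|z_j^k/\xi_j-1|\le C|e_j/\xi_j|$, with $C$ independent of $n$ and $k$.

Since $\xi_1=0$, we have $|e_j/\xi_j|\le\delta$ and $\sum_{j\ge3}|e_j/\xi_j|\le A$. For large $n$ the function $-\ell_j^k$ is therefore the principal logarithm of $z_j^k/\xi_j$ on this disc, and

$$\sum_j|\ell_j^k|^2\le4C^2A\delta .$$

Thus $N(\varrho)=O(n^{-1/4})$.

Choose $\varrho<\varrho_0<\varrho_1<\varrho_2$ with $\log(\varrho_1/\varrho)\le\frac1{20}\log(\varrho_2/\varrho)$. Hadamard's three circles theorem holds for norms of vector-valued holomorphic functions. It yields

$$N(\varrho_1)\le N(\varrho)^{19/20}N(\varrho_2)^{1/20}=O(n^{-7/80}).$$

*Step 2: the scalar recurrence.* Put $\omega_k=\sum_{j\ge3}\ell_j^k$. In (2.1) for $z^k$, cancel the common factor $\zeta(\zeta-1)$ and set $\zeta=0$. This gives

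$$e^{\omega_k}=\prod_{j\ge3}\frac{\xi_j}{z_j^k}=1+\sum_{j\ge3}\Big(\frac{z_j^{k+1}}{z_j^k}-1\Big)=1+\sum_{j\ge3}\big(e^{\ell_j^k-\ell_j^{k+1}}-1\big).$$

We have $|e^x-1-x|\le|x|^2$ for $|x|\le1$. So for large $n$, all $k$ and $|\lambda|\le\varrho_1$,

$$(3.5)\qquad |\omega_{k+1}-g(\omega_k)|\le4N(\varrho_1)^2\le1 .$$

*Step 3: a bound independent of $n$ and $k$.* For $a\le\varrho_1$ let

$$M(a)=\sup_k\max_{|\lambda|\le a}|\omega_k(\lambda)|.$$

This is finite, since $M(a)\le\sqrt n\,N(\varrho_1)$. For $|\lambda|\le b\le\varrho_1$, (3.5) gives $|e^{\omega_k}|\le2+2M(b)$, and hence $\operatorname{Re}\omega_k\le1+\sqrt{M(b)}$. As $\omega_k(0)=0$, the Borel–Carathéodory inequality gives

$$M(a)\le\frac{2a}{b-a}\Big(1+\sqrt{M(b)}\Big)\qquad(a<b\le\varrho_1).$$

Let $\Lambda=\sup_{a<\varrho_1}(\varrho_1-a)^2M(a)$, which is finite. Take $b=(a+\varrho_1)/2$, so that $M(b)\le4\Lambda/(\varrho_1-a)^2$. We obtain $\Lambda\le4+8\sqrt\Lambda$, and hence $\Lambda\le81$.

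*Step 4: passage to the limit.* We have

$$\omega_0=-\sum_{j\ge3}\log(1+e_j/\xi_j)=u_1+O(A\delta)\longrightarrow\psi .$$

By (3.5) and Step 1, for each fixed $k$ the function $\omega_k$ tends to $g^k\circ\psi$ on $|\lambda|<\varrho_1$ as $n\to\infty$. Step 3 now gives

$$|g^k(\psi(\lambda))|\le\frac{81}{(\varrho_1-|\lambda|)^2}\qquad(k\ge0,\ |\lambda|<\varrho_1).$$

The functions $g^k\circ\psi$ tend to $0$ near $\lambda=0$. By Vitali's theorem they tend to $0$ on the whole disc $|\lambda|<\varrho_1$. Thus $f^k\to1$ on the image of this disc under $e^\psi$. That image is connected and contains $1$, so it lies in $U$. This contradicts $\varrho_1>\varrho_0$. ∎

The following family realizes a prescribed function $\psi$.

**Example 3.4.** Let $\psi$ be holomorphic near $\overline{\mathbb D}$, with $\psi(0)=0$. Put $\xi_1=0$ and $\tau_1=1$. For $2\le j\le n$ put $\xi_j=n^{j-2}$ and $\tau_j=(n-j)/(n-2)$. Let $e_1=e_2=0$ and

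$$e_j=-\xi_jm_j,\qquad m_j=\psi(\tau_{j-1}\lambda)-\psi(\tau_j\lambda)=O(1/n)\qquad(j\ge3).$$

The factor $\xi_j/(\xi_j-\xi_i)$ is $1+O(n^{i-j})$ for $j>i$, and $O(n^{j-i})$ for $j<i$. Hence $A=O(1)$ and $\delta=O(1/n)$. Telescoping gives

$$(3.6)\qquad u_i=\sum_{j\ge3,\ j\ne i}\frac{m_j\xi_j}{\xi_j-\xi_i}=\psi(\tau_i\lambda)+O(n^{-2}),$$

uniformly in $i$ and $\lambda\in\mathbb D$. So (3.3) and (3.4) hold.

We can now determine the radius of convergence.

**Theorem 3.5.** *The constant $\rho^*$ of (1.5) satisfies $1.25<\rho^*<1.5$, and*

$$(3.7)\qquad \lim_{n\to\infty}\sqrt n\,R_n=\frac{\rho^*}B,\qquad\qquad \lim_{n\to\infty}n^\nu R_{n,p}=\rho^*\quad(1<p\le\infty).$$

**Proof.** For $|u|\le1.25$ we have $|g(u)|\le e^{|u|}-1-|u|\le0.993|u|$. So the exponential maps this closed disc into the open set $U$, and $\rho^*>1.25$.

The equation $y=2\arctan y$ has a solution in $(2.33,2.34)$. For this $y$ we have $f(1\pm\mathrm iy)=1\mp\mathrm iy$. Hence $1+\mathrm iy\notin U$, and $\rho^*\le|\log(1+\mathrm iy)|<1.5$.

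Let $\rho<\rho^*$. If $\max_i|e_i|\le\rho\,d(\xi)/(B\sqrt n)$, then (2.13) gives $|u_i|\le A\le\rho(1+o(1))$, while $\delta\to0$. If $E_p'\le\rho n^{-\nu}$, then $|u_i|\le A\le E_1'\le\rho$ and $\delta\le\rho n^{-\nu}\to0$. In both cases Theorem 3.2 gives convergence to $\xi$ for all large $n$. This proves the lower bounds in (3.7).

Let $\rho>\rho^*$ and $\psi(\lambda)=\rho\lambda$, so that $\exp\psi(\mathbb D)\not\subset U$. Take the lattice points $\xi_j=y_j$ of Lemma 2.7, with $e_1=e_2=0$ and

$$e_j=-\frac{\rho\lambda\,y_j}{H_n|y_j|}\qquad(j\ge3).$$

Then $u_1=\rho\lambda$. By (2.13) and (2.14), $|u_i|\le A\le\rho|\lambda|(1+o(1))$ and $\delta=O(n^{-1/2})$. Proposition 3.3 gives $R_n\le\rho/H_n$ for all large $n$.

For the same $\psi$, the family of Example 3.4 has $E_p'\le\rho(n-2)^{-\nu}/(1-1/n)$. By Proposition 3.3 this number bounds $R_{n,p}$ for all large $n$. Letting $\rho$ decrease to $\rho^*$ proves the upper bounds. ∎

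Finally, the region in Theorem 2.6(ii) cannot be enlarged.

**Theorem 3.6.** *For a domain $\Omega\subset\mathbb C$ containing $1$, the following are equivalent.*

*(i) For every compact $K\subset\Omega$ there is $\varepsilon>0$ such that, in every degree, method (1.2) converges whenever all $v_i$ lie in $K$ and $\eta\le\varepsilon$.*

*(ii) $\Omega\subset U$.*

**Proof.** Theorem 2.6(ii) shows that (ii) implies (i).

Suppose $\Omega\not\subset U$. Then $\Omega\setminus U$ contains a point $v^*\ne0$, since if $0\in\Omega$ we may take a small negative number. Join $1$ to $v^*$ by a simple polygonal arc in $\Omega\setminus\{0\}$. Let $\chi$ map $\mathbb D$ conformally onto a simply connected neighbourhood of this arc in $\Omega\setminus\{0\}$, with $\chi(0)=1$.

Choose $a$ with $|\chi^{-1}(v^*)|<a<1$, and put $\psi(\lambda)=\log\chi(a\lambda)$ with $\psi(0)=0$. Let $K\subset\Omega$ be a compact neighbourhood of $\chi(a\overline{\mathbb D})$.

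Consider the family of Example 3.4. By (3.6) and Lemma 3.1, all $v_i$ lie in $K$ for large $n$ and all $\lambda\in\mathbb D$, and $\eta\to0$ uniformly in $\lambda$. By Proposition 3.3, for every large $n$ the method breaks down for some $\lambda$. So (i) fails. ∎

**Remark 3.7.** The optimal radius $R_n$ exceeds Dochev's radius by a factor asymptotic to $\rho^*\sqrt n/(B\log2)$. Our optimality statements concern the limit of large degree. We have not determined $c_n$ or $R_n$ for a fixed $n$, we have no closed form for $\rho^*$, and the constants $4$ and $26$ in Section 2 are not claimed to be best possible.

## References

[1] Ahlfors, L. V., An extension of Schwarz's lemma, *Trans. Amer. Math. Soc.* **43**, pp. 359–364, (1938).

[2] Argyros, I. K., Convergence of Newton's method under the gamma condition, *Proyecciones* **25**, 3, pp. 293–306, (2006).

[3] Batra, P., Improvement of a convergence condition for Durand–Kerner iteration, *J. Comput. Appl. Math.* **96**, pp. 117–125, (1998).

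[4] Cira, O. and Cira, C. M., Optimal inequality factor for Durand–Kerner's and Tanabe's methods, *Rev. Anal. Numér. Théor. Approx.* **40**, 2, pp. 128–148, (2011).

[5] Dochev, K., Modified Newton method for simultaneous approximation of all roots of a given algebraic equation (in Bulgarian), *Phys. Math. J. Bulg. Acad. Sci.* **5**, pp. 136–139, (1962).

[6] Groemer, H., Über die Einlagerung von Kreisen in einen konvexen Bereich, *Math. Z.* **73**, pp. 285–294, (1960).

[7] Kerner, I. O., Ein Gesamtschrittverfahren zur Berechnung der Nullstellen von Polynomen, *Numer. Math.* **8**, pp. 290–294, (1966).

[8] Mañé, R., Sad, P. and Sullivan, D., On the dynamics of rational maps, *Ann. Sci. École Norm. Sup.* **16**, pp. 193–217, (1983).

[9] Oler, N., An inequality in the geometry of numbers, *Acta Math.* **105**, pp. 19–48, (1961).

[10] Petković, M. S. and Herceg, Đ., Point estimation of simultaneous methods for solving polynomial equations: a survey, *J. Comput. Appl. Math.* **136**, pp. 283–307, (2001).

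[11] Proinov, P. D., A new semilocal convergence theorem for the Weierstrass method from data at one point, *C. R. Acad. Bulgare Sci.* **59**, pp. 131–136, (2006); arXiv:0709.1059.

[12] Proinov, P. D., General convergence theorems for iterative processes and applications to the Weierstrass root-finding method, *J. Complexity* **33**, pp. 118–144, (2016); arXiv:1503.05243.

[13] Reinke, B., Schleicher, D. and Stoll, M., The Weierstrass–Durand–Kerner root finder is not generally convergent, *Math. Comp.* **92**, pp. 839–866, (2023).

[14] Smale, S., Newton's method estimates from data at one point, in *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics* (eds., Ewing, R. et al.), Springer-Verlag, New York, (1986).

[15] Tilli, P., Convergence conditions of some methods for the simultaneous computation of polynomial zeros, *Calcolo* **35**, pp. 3–15, (1998).

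[16] Wang, D. and Zhao, F., The theory of Smale's point estimation and its applications, *J. Comput. Appl. Math.* **60**, pp. 253–269, (1995).

[17] Wang, X. H. and Han, D. F., On dominating sequence method in the point estimate and Smale theorem, *Sci. Sinica Ser. A* **33**, pp. 135–144, (1990).
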